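\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{R}_T}

\title{The Lower Bound for Bandit Combinatorial Optimization\\ via the AM--GM Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Cohen, Hazan and Koren that bandit combinatorial optimization has worst-case regret $\widetilde\Omega(k^{3/2}\sqrt{dT})$, where $d$ is the dimension, $k$ is the size of an action and $T$ is the horizon.
The proof rests on one observation: in the product of the likelihoods of all candidates for a best arm, it no longer matters which candidate was played.
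A single application of the AM--GM inequality then replaces the usual information-theoretic argument.
The resulting bound, $\frac1{192}\min\{kT,\,k^{3/2}\sqrt{dT}\}$, loses no logarithmic factor and holds at every horizon.
The argument also covers shortest paths and ranking.
\end{abstract}

\section{Introduction}

Bandit combinatorial optimization is a game of $T$ rounds, specified by a set $S\subseteq\{0,1\}^d$ whose members have exactly $k$ ones each.
In round $t$ a learner selects $x_t\in S$, perhaps using randomness, while an environment holds a hidden vector $\ell_t\in[0,1]^d$.
The learner pays $\ell_t\cdot x_t$, and this number is all that she is told.
Her performance is measured by the regret
\[
\sum_{t=1}^T \ell_t\cdot x_t-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x .
\]
The standard example is routing, where the coordinates are the links of a network, the actions are paths, and only the end-to-end delay can be measured.

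Regret $\widetilde O(k^{3/2}\sqrt{dT})$ is achievable for every $S$ \citep{BCK12}.
\citet{ABL14} proved a lower bound of order $k\sqrt{dT}$ and conjectured that it was the true rate.
\citet*{CHK17} refuted this with a lower bound of order $k^{3/2}\sqrt{dT/\log T}$.
Their idea was to give all coordinates the same noise, so that the feedback fluctuates on a scale of $k$ instead of $\sqrt k$.

Their analysis has two stages.
The first treats Gaussian losses.
It introduces auxiliary environments in which one good arm is erased, compares play counts by Pinsker's inequality, and expands the resulting KL divergence by the chain rule.
It then averages over environments, using a counting lemma and Jensen's inequality.
The second stage clips the losses to $[0,1]$ and transfers the bound by a tail estimate, at the cost of the logarithm.

In this paper we keep the shared noise and replace both stages.
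Suppose that one of $n$ arms is good, and let $p_i$ be the density of the entire feedback sequence when it is arm $i$.
Whatever the learner plays in a round, exactly one of the $n$ hypotheses says that she hit the good arm, and the other $n-1$ say that she missed it.
Each round therefore contributes to $p_1p_2\cdots p_n$ one ``hit'' factor and $n-1$ ``miss'' factors.
This lets us integrate the geometric mean of the $p_i$ round by round, without knowing how often any arm is played.
The AM--GM inequality turns that integral into a lower bound on the learner's probability of error.
No auxiliary environments, play counts, chain rule or Pinsker inequality are needed.
Clipping is not needed either, because our noise is a bounded multiplier.

\subsection{Related work}

The multitask instance, and the device of examining one task while fixing the others, are taken from \citet{ABL14}; the shared noise is taken from \citet{CHK17}.
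Both analyses descend from the multi-armed bandit lower bound of \citet{ACFS02}.
Our product identity is a multiplicative counterpart of the fact, used there, that the play counts add up to $T$.

The logarithm was first removed by \citet{Ito19}, who extended the KL analysis to sums of correlated binary losses.
Their result also covers the set of all $k$-subsets; we treat neither that set nor binary losses.
The construction closest to ours is that of \citet{BCC26}, who prove high-probability lower bounds for $k$-subsets against adaptive environments.
They avoid clipping with a shared uniform variable $Z\in[-1,1]$ and an advantage proportional to $1-Z^2$, and they argue through the KL chain rule.
Thus the logarithm-free rate and the use of bounded shared noise are both known.
Our variant of the noise makes the feedback a scale family, so that the one estimate we need is the integral of a quadratic polynomial.

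The integral of the geometric mean of several densities is the \emph{affinity} of \citet{Mat67}, and its connection with classification error is classical (see, e.g., \citealp{Kir76}).
Bounding an affinity by an expected log-likelihood ratio, as we do for a single observation, is also standard; it is a step in the usual proof of the Bretagnolle--Huber inequality.
Our contribution is to apply the affinity to all $n$ hypotheses of an adaptive bandit experiment at once, where it factors over the rounds.
We are not aware of an earlier regret lower bound proved this way.

\section{Main results}

All our environments are oblivious.
For a fixed sequence $\ell_1,\dots,\ell_T\in[0,1]^d$, write
\[
\Regret=\E\Big[\sum_{t=1}^T\ell_t\cdot x_t\Big]-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x ,
\]
where the expectation is over the learner's randomness.

The \emph{multitask bandit problem} has $k$ tasks with $n$ arms each, and an action selects one arm in every task.
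Indexing the $d=kn$ coordinates by pairs $(j,i)\in[k]\times[n]$, we have
\begin{equation}\label{eq:S}
S=\Big\{x\in\{0,1\}^{[k]\times[n]}:\ \sum_{i=1}^n x(j,i)=1\text{ for every }j\in[k]\Big\}.
\end{equation}
We write $x[j]\in[n]$ for the arm that $x$ selects in task $j$.

\begin{theorem}[multitask MAB]\label{thm:main}
Let $k,T\ge1$ and $n\ge2$.
For every learner on the action set \eqref{eq:S} there is a sequence of losses in $[0,1]^d$ with
\[
\Regret\ge\frac1{192}\min\big\{kT,\ k^{3/2}\sqrt{dT}\big\}.
\]
\end{theorem}

This contains the main theorem of \citet{CHK17}, whose explicit form is the lower bound $k^{3/2}\sqrt{dT}/(16\sqrt{192+96\log T})$ for $T\ge kd$.
In that range our minimum equals its second term, and $192<16\sqrt{192}$.
For $T<kd$ our bound is tight up to the constant, since regret never exceeds $kT$.

Their two applications follow as well.
In the \emph{bandit shortest path problem}, $S$ consists of the edge indicators of the source--sink paths in a directed acyclic graph.
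We adopt the divisibility convention of their proof.

\begin{theorem}[online shortest paths]\label{thm:paths}
Let $k$ be even and let $d\ge2k$ be a multiple of $k$.
There is a directed acyclic graph with $d$ edges, all of whose source--sink paths have length $k$, on which every learner has $\Regret\ge\frac1{768}\min\{kT,\,k^{3/2}\sqrt{dT}\}$ for some loss sequence.
\end{theorem}

In \emph{online ranking}, $S$ consists of the vectors in \eqref{eq:S} for which $x[1],\dots,x[k]$ are distinct.
These are the maximum matchings of $K_{k,n}$.

\begin{theorem}[online ranking]\label{thm:rank}
If $k\le n/2$, then every learner for online ranking has $\Regret\ge\frac1{272}\min\{kT,\,k^{3/2}\sqrt{dT}\}$ for some loss sequence.
\end{theorem}

\section{Proofs}

\subsection{Main result}\label{sec:main}

To prove Theorem~\ref{thm:main}, put $\epsilon=\frac16\min\{1,\,k\sqrt{n/T}\}$.
Draw $x^\star$ uniformly from $S$ and, independently, draw $Z_1,\dots,Z_T$ i.i.d.\ from the density $3(1-z)^2$ on $[0,1]$, whose mean is $1/4$.
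The losses are
\begin{equation}\label{eq:loss}
L_t(j,i)=1-\tfrac12\big(1+\epsilon\,x^\star(j,i)\big)Z_t\ \in[0,1].
\end{equation}
It suffices to bound $\E\sum_t L_t\cdot(x_t-x^\star)$ from below.
Indeed, this quantity is at most the average of $\Regret$ over the random loss sequence, and some sequence is at least as bad as the average.
By conditioning on the learner's random seed, we may assume that she is deterministic.

Observing $L_t\cdot x_t$ is equivalent to observing
\begin{equation}\label{eq:Y}
Y_t=2(k-L_t\cdot x_t)=(k+\epsilon\,x^\star\cdot x_t)\,Z_t\ \in[0,2k].
\end{equation}
So playing one more good arm saves the learner an amount of order $\epsilon$, but stretches her feedback by a factor of at most $1+\epsilon/k$.
The next lemma, proved in Section~\ref{sec:miss}, says that this signal is too faint to locate the arm reliably.

\begin{lemma}\label{lem:miss}
For every deterministic learner, round $t$ and task $j$, we have $\Pr\big(x_t[j]\ne x^\star[j]\big)\ge1/4$.
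\end{lemma}

By \eqref{eq:loss}, each task with $x_t[j]\ne x^\star[j]$ contributes $\epsilon Z_t/2$ to $L_t\cdot(x_t-x^\star)$, and the other tasks contribute nothing.
Since $Z_t$ is independent of $(x_t,x^\star)$,
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T L_t\cdot(x_t-x^\star)
=\frac\epsilon8\sum_{t=1}^T\sum_{j=1}^k\Pr\big(x_t[j]\ne x^\star[j]\big)
\ge\frac{\epsilon kT}{32}.
\end{equation}
The right-hand side equals $\frac1{192}\min\{kT,\,k^2\sqrt{nT}\}$, and $k^2\sqrt n=k^{3/2}\sqrt d$.
This proves Theorem~\ref{thm:main}.\qed

\subsection{Bandit shortest path}

We use the reduction of \citet{CHK17}.
Take vertices $v_0,\dots,v_{k/2}$, and join $v_{j-1}$ to $v_j$ by $d/k$ internally disjoint directed routes of two edges each.
The graph has $d$ edges, and a path from $v_0$ to $v_{k/2}$ is a choice of one route for each $j$.
Give the second edge of every route loss zero.
The game is then the multitask problem with $k/2$ tasks in dimension $d/2$.
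Theorem~\ref{thm:main} gives regret at least $\frac1{192}\min\{kT/2,\,k^{3/2}\sqrt{dT}/4\}$, which proves Theorem~\ref{thm:paths}.\qed

\subsection{Online ranking}

Let $m=n-k+1$, so that $m\ge\max\{2,n/2\}$.
Use the losses \eqref{eq:loss} with $x^\star$ a uniformly random ranking and $\epsilon=\frac16\min\{1,\,k\sqrt{m/T}\}$.

\begin{lemma}\label{lem:rank}
The conclusion of Lemma~\ref{lem:miss} holds in this environment too.
\end{lemma}

The proof is in Section~\ref{sec:rank}.
Now \eqref{eq:regret} gives regret at least $\frac1{192}\min\{kT,\,k^2\sqrt{mT}\}$.
Theorem~\ref{thm:rank} follows because $m\ge n/2$ and $192\sqrt2<272$.\qed

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:miss}}\label{sec:miss}

For $b>0$ let $f_b$ be the density of $bZ_1$, so that $f_b(y)=3(b-y)^2/b^3$ on $[0,b]$ and $f_b=0$ elsewhere.
We need one estimate, which is verified in Section~\ref{sec:calc}.

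\begin{lemma}\label{lem:calc}
For $b,\epsilon>0$ and $0<\alpha<1$, we have $\int f_b^{1-\alpha}f_{b+\epsilon}^{\alpha}\ge1-3\alpha\epsilon^2/b^2$.
\end{lemma}

Fix $t$ and $j$, and condition throughout on $x^\star[j']$ for all $j'\ne j$.
The arm $x^\star[j]$ remains uniform on $[n]$.
Let $q$ be the conditional probability that $x_t[j]\ne x^\star[j]$; it is enough to show that $q\ge1/4$.

Consider a feedback sequence $y\in[0,2k]^T$.
As the learner is deterministic, her action $x_s$ and the number
\[
b_s=k+\epsilon\,\big|\{j'\ne j:\ x_s[j']=x^\star[j']\}\big|\ \ge k
\]
are functions of $y_1,\dots,y_{s-1}$, and these functions do not depend on $x^\star[j]$.
By \eqref{eq:Y}, the density of $(Y_1,\dots,Y_T)$ given $x^\star[j]=i$ is
\[
p_i(y)=\prod_{s=1}^T f_{b_s+\epsilon\one\{x_s[j]=i\}}(y_s).
\]
For each $s$, exactly one $i$ equals $x_s[j]$. Hence
\begin{equation}\label{eq:product}
\prod_{i=1}^n p_i(y)^{1/n}=\prod_{s=1}^T f_{b_s}(y_s)^{1-1/n}\,f_{b_s+\epsilon}(y_s)^{1/n}.
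\end{equation}
Whatever $y_1,\dots,y_{s-1}$ may be, Lemma~\ref{lem:calc} shows that the integral of the $s$-th factor over $y_s$ is at least $1-3\epsilon^2/(k^2n)\ge1-1/(12T)$.
Integrating out $y_T,y_{T-1},\dots,y_1$ in this order, we get
\begin{equation}\label{eq:affinity}
\int\prod_{i=1}^n p_i(y)^{1/n}\,dy\ \ge\Big(1-\frac1{12T}\Big)^T\ge\frac{11}{12}.
\end{equation}

Finally, let $c_i(y)=1+\one\{x_t[j]\ne i\}$.
For every $y$, one of these $n$ weights is $1$ and the others are $2$.
The AM--GM inequality gives
\begin{equation}\label{eq:amgm}
1+q=\int\frac1n\sum_{i=1}^n c_i(y)\,p_i(y)\,dy
\ \ge\ 2^{1-1/n}\int\prod_{i=1}^n p_i(y)^{1/n}\,dy
\ \ge\ \sqrt2\cdot\frac{11}{12}\ >\ \frac54 ,
\end{equation}
as required.\qed

\subsection{Proof of Lemma~\ref{lem:calc}}\label{sec:calc}

Put $\delta=\epsilon/b$ and substitute $y=b(1-w)$ with $0<w<1$.
The measure $f_b(y)\,dy$ becomes $3w^2\,dw$, and
\[
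\Big(\frac{f_{b+\epsilon}(y)}{f_b(y)}\Big)^{\alpha}
=\Big(\frac{(1+\delta/w)^2}{(1+\delta)^3}\Big)^{\alpha}
\ge1+\alpha\Big(\frac{2\delta}w-\frac{\delta^2}{w^2}-3\delta\Big).
\]
Here we used $r^\alpha\ge1+\alpha\log r$ for $r>0$, and $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$.
Multiplying by $3w^2$ and integrating over $(0,1)$ gives the lower bound $1+\alpha(3\delta-3\delta^2-3\delta)=1-3\alpha\delta^2$.\qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{sec:rank}

Given $x^\star[j']$ for all $j'\ne j$, the arm $x^\star[j]$ is uniform on the set $I$ of the $m$ unused arms.
Repeat Section~\ref{sec:miss} with $i$ ranging over $I$ and with $m$ in place of $n$.
The only new possibility is that the learner plays an arm outside $I$ in task $j$.
If $x_s[j]\notin I$, the $s$-th factor in \eqref{eq:product} becomes $f_{b_s}(y_s)$, which integrates to $1$, so \eqref{eq:affinity} still holds.
If $x_t[j]\notin I$, all $m$ weights $c_i(y)$ equal $2$, so \eqref{eq:amgm} still holds.\qed

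\section{Conclusion and open problems}

We derived the $\Omega(k^{3/2}\sqrt{dT})$ lower bound from the product identity \eqref{eq:product}, the AM--GM inequality and one elementary integral.
With $k=1$, the same lines prove the classical $\Omega(\min\{T,\sqrt{nT}\})$ bound for the $n$-armed bandit.

The identity uses the fact that an action contains at most one of the candidates being compared.
It would be interesting to find an equally short argument for action sets without this structure, such as the paths of an arbitrary graph.
Our proof also leaves untouched the factor $\sqrt{\log n}$ between Theorem~\ref{thm:main} and the upper bound of \citet{BCK12} for the multitask problem.

\end{document}
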